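\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\clip}{clip}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Auditing Fairness by Betting, One Round at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main guarantee for the sequential fairness audit of Chugg, Cortes-Gomez, Wilder, and Ramdas. Their test, which bets according to Online Newton Step, has level $\alpha$ and power one. When the group means differ by $\Delta$, we show that it stops after at most $9\Delta^{-2}\log(150/(\Delta^2\alpha))$ rounds on average. The proof exhibits a potential that is nonnegative until the test stops and falls by at least $\Delta^2/8$ in expectation in each round. It invokes no regret bound, concentration inequality, or law of large numbers, and leaves no implicit inequality to solve. The same potential handles time-varying data collection policies, where it improves the original rate, and distribution shift.
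\end{abstract}

{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

An auditor who monitors a deployed model pays for each observation, and an unfair model does harm for as long as it goes undetected. She therefore needs to know how often her procedure accuses a fair model and how long it takes to expose an unfair one.

Chugg, Cortes-Gomez, Wilder, and Ramdas~\cite{chugg} answer both questions within the framework of testing by betting~\cite{shafer,twosample}. A skeptic wagers on the difference between the model's outputs on two groups, tunes her bets by Online Newton Step (ONS)~\cite{hazan,cutkosky}, and declares the model unfair once her wealth has grown by a factor of $1/\alpha$. Their main result \cite[Proposition~1]{chugg} is that this test has level $\alpha$, power one, and expected stopping time $\lesssim \Delta^{-2}\log(1/(\Delta^2\alpha))$, where $\Delta$ is the gap between the group means.

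The level is easy to establish. The other two claims are derived in~\cite{chugg} from a lower bound on the wealth, imported from~\cite{cutkosky}, which in turn rests on the regret bound for ONS. Power then comes from the strong law of large numbers. The stopping time takes three Chernoff bounds, the inversion of an inequality involving both $t$ and $\log t$, and a sum of tail probabilities. In this work we obtain both claims from an inequality about a single round of betting.

\textbf{Contributions.}
We leave the test unchanged and replace its analysis.
\begin{enumerate}
\item We prove the main result of~\cite{chugg} directly from the ONS update, in about a page (Proposition~\ref{prop:main} and Appendix~\ref{app:main}). The proof does not require independent observations, and it lowers the leading constant from $81$ to $9$.
\item We deduce the extensions to data collection policies and to distribution shift in a few lines each. For the former, the price of nonuniform sampling drops from $L_{\inf}^{-2}$ to $L_{\inf}^{-1}$, where $1/(2L_{\inf})$ bounds the propensity weights.
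\end{enumerate}

To preview the argument, suppose that an observer who knows the true means keeps an account of the work the skeptic has left to do. The account has three entries: the log-wealth she still lacks, the distance from her current bet to a profitable one, and a reserve to pay for future changes of bet. Any one entry may rise in a given round. When the three are added, however, her own bet cancels, and the total falls on average at a fixed rate. The total cannot be negative while she is still playing, so the expected length of the game is at most the opening balance divided by that rate.

\textbf{Additional Related Work.}
The earlier analyses of ONS tests known to us all start from a regret bound that grows logarithmically with time. The usual next step is concentration at each fixed time, as in~\cite{twosample,chugg}, in the general treatment of Durand and Wintenberger~\cite{durand}, and in the recent reproof by Bharti, Pal, and Sulam \cite[Appendix~A.1]{bharti}. Waudby-Smith, Sandoval, and Jordan~\cite{wsj} combine regret and concentration to get sharp asymptotics for strategies with sublinear portfolio regret.

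A shorter route combines the regret bound with optional stopping or Wald's identity~\cite{nearopt,shekhar,wang}. Those papers concern other strategies, but the method carries over to ONS. With Jensen's inequality it yields a relation of the form $y\leq a+b\log y$ for the expected stopping time $y$, which must then be solved. Closest in spirit to our argument is that of Orabona~\cite{orabona} for mixtures of fixed bets. He localizes the prior so that learning costs an additive constant, and then converts positive drift into a bound on the expected time. That argument relies on the mixture form of the wealth, which is not available for ONS.

Several of our steps are classical. Inequality~\eqref{eq:D} below is the one-dimensional case of the step with which Hazan, Agarwal, and Kale~\cite{hazan} begin their regret analysis, with the constant of Cutkosky and Orabona~\cite{cutkosky}. Bounding a hitting time by a drift goes back to Wald~\cite{wald} and Foster~\cite{foster}. The proof of the level is due to Ville~\cite{ville} and, in its randomized form, to Ramdas and Manole~\cite{manole}. What we have not seen elsewhere is the bounded reserve in~\eqref{eq:terms}. It takes the place of the logarithmic regret term and makes the later stages of both routes unnecessary. The whole proof is then about as long as a proof of the regret bound alone.

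\section{Preliminaries}

\textbf{Fairness.}
Let $\varphi$ be a model with outputs in $[0,1]$, and let $\xi_0,\xi_1$ be conditions that define two groups. Following~\cite{chugg}, we call $\varphi$ fair if the means $\mu_b=\E[\varphi(X)\mid\xi_b]$, $b\in\{0,1\}$, agree. Statistical parity and equality of opportunity are both of this form. Write $\mu=\mu_0-\mu_1$ and $\Delta=|\mu|\leq1$.

\textbf{Problem Formulation.}
In round $t\geq 1$ the auditor sees a prediction $\hY_t^b=\varphi(X_t^b)$ from each group and forms $g_t=\hY_t^0-\hY_t^1$. She tests $H_0:\mu=0$ against $H_1:\mu\neq0$. A sequential test has \emph{level} $\alpha$ if, under every null distribution, the probability that it ever rejects is at most $\alpha$. It has \emph{asymptotic power one} if, under every alternative, it almost surely rejects in finite time.

\textbf{Martingales and filtrations.}
Let $\cF_t$ be the $\sigma$-field of everything observed through round $t$. Our only assumption on the data is that $g_t$ is $\cF_t$-measurable and
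\begin{equation}\label{eq:data}
|g_t|\leq1,\qquad \E[g_t\mid\cF_{t-1}]=\mu .
\end{equation}
This includes the iid setting of~\cite{chugg}. A sequence is \emph{predictable} if its $t$-th term is $\cF_{t-1}$-measurable. From martingale theory we need only that a martingale keeps its mean at a bounded stopping time. Logarithms are natural.

\section{Methods}

We first treat uniform sampling from a fixed population. Sections~\ref{sec:policies} and~\ref{sec:shift} then apply the same potential when the sampling policy or the means vary.

\subsection{Testing by betting}\label{sec:betting}

Let $c=2/(2-\log3)$, so that $2<c<9/4$, and let $\clip$ denote projection onto $[-\frac12,\frac12]$. Starting from $\cK_0=A_0=1$ and $\lambda_1=0$, the skeptic's wealth and her ONS bets evolve as
\begin{equation}\label{eq:ons}
\begin{aligned}
\cK_t&=\cK_{t-1}(1+\lambda_tg_t), &\qquad z_t&=\frac{g_t}{1+\lambda_tg_t},\\
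A_t&=A_{t-1}+z_t^2, & \lambda_{t+1}&=\clip\Big(\lambda_t+\frac{cz_t}{A_t}\Big).
\end{aligned}
\end{equation}
This is Algorithm~1 of~\cite{cutkosky} with losses $-g_t$, the strategy that~\cite{chugg} cites and analyzes. (The recursion displayed in~\cite{chugg} has misprinted signs; see Appendix~\ref{app:statements}.)

Given $\alpha\in(0,1)$, the \emph{betting test} rejects at time
\[
\tau=\inf\{t\geq1:\cK_t\geq1/\alpha\}.
\]
The auditor may also end the audit early, at a stopping time $T$. If $T<\tau$, she draws an independent uniform variable $U$ on $[0,1]$ and rejects if $\cK_T\geq U/\alpha$. Statements about the level allow any $T$. Statements about power refer to the uninterrupted audit, $T=\infty$.

We now define the observer's account. Fix a reference bet $u$ with $0<|u|\leq\frac12$, put $B=2c/u^2$, and let
\begin{equation}\label{eq:potential}
W_t=\log\frac{2}{\alpha\cK_t}+D_t+R_t,
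\end{equation}
where the distance $D_t$ and the reserve $R_t$ are
\begin{equation}\label{eq:terms}
D_t=\frac{A_t}{2c}(u-\lambda_{t+1})^2,\qquad
R_t=\frac c2\log\Big(1+\frac{B}{A_t}\Big).
\end{equation}
The bet $u$ appears only in the analysis, so it may depend on the unknown means.

The reserve has a simple explanation. Updating the bet in round $t$ turns out to cost $cz_t^2/(2A_t)$. The sum of these costs is unbounded, and is the source of the $\log t$ in the regret of ONS. But once $A_t$ exceeds $B$, each cost is at most $u^2g_t^2$, which the expected winnings of a small bet in the right direction can cover. Only the earlier costs must be set aside in advance, and they total at most $\frac c2\log B$. The term $R_t$ is a smooth version of this provision. With it, every round satisfies
\[
W_t-W_{t-1}\leq 2u^2g_t^2-ug_t .
\]
For $u=\mu/4$ the right side has conditional mean at most $-\Delta^2/8$, which leads to the following result. Appendix~\ref{app:main} contains the complete proof.

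\begin{proposition}\label{prop:main}
Under~\eqref{eq:data}, for every $\alpha\in(0,1)$, the betting test has level $\alpha$ and asymptotic power one. If $\Delta>0$, then
\begin{equation}\label{eq:main}
\E[\tau]\leq\frac{9}{\Delta^2}\log\bigg(\frac{150}{\Delta^2\alpha}\bigg).
\end{equation}
\end{proposition}

The explicit bound behind the symbol $\lesssim$ in \cite[Proposition~1]{chugg} is $81\Delta^{-2}\log(162/(\Delta^2\alpha))+\pi^2/2$, and~\eqref{eq:main} is smaller for all $\Delta$ and $\alpha$. Whenever $\Delta^2\alpha\leq\frac12$, it also gives $\E[\tau]\leq75\Delta^{-2}\log(1/(\Delta^2\alpha))$. As $\Delta^2\alpha\to1$, a constant inside the logarithm is unavoidable because $\tau\geq1$.

\subsection{Time-varying data collection policies}\label{sec:policies}

Suppose now that $X_t^b$ is drawn from a predictable density $\pi_t^b$ that is positive wherever the population density $\rho^b$ of group $b$ is positive. With weights $\omega_t^b=\rho^b/\pi_t^b$, the test of~\cite{chugg} runs~\eqref{eq:ons} on
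\begin{equation}\label{eq:weighted}
g_t=L_t\big(\hY_t^0\omega_t^0(X_t^0)-\hY_t^1\omega_t^1(X_t^1)\big),
\qquad L_t=\min_{b\in\{0,1\}}\essinf_x\frac1{2\omega_t^b(x)} .
\end{equation}
The potential shows that such a round makes at least a fraction $L_t$ of the progress guaranteed under uniform sampling.

\begin{proposition}\label{prop:policies}
The betting test applied to~\eqref{eq:weighted} has level $\alpha$. If $\Delta>0$, then
\[
\E\bigg[\sum_{t=1}^{\tau}L_t\bigg]\leq\frac{9}{\Delta^2}\log\bigg(\frac{150}{\Delta^2\alpha}\bigg).
\]
In particular, the test has asymptotic power one if $\sum_tL_t=\infty$ almost surely. If $L_t\geq L_{\inf}$ for all $t$ and some constant $L_{\inf}>0$, then
\[
\E[\tau]\leq\frac{9}{L_{\inf}\Delta^2}\log\bigg(\frac{150}{\Delta^2\alpha}\bigg).
\]
\end{proposition}

The weights have mean one under $\pi_t^b$, so $L_{\inf}\leq\frac12$. The last display therefore improves on the rate $\kappa^{-2}\log(1/(\kappa^2\alpha))$, with $\kappa=\Delta L_{\inf}$, of \cite[Proposition~2]{chugg}. The proof is in Appendix~\ref{app:policies}.

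\subsection{Handling distribution shift}\label{sec:shift}

Finally, let the model and the population change, so that the gap between the group means is a predictable process $\mu(t)$. The weights in~\eqref{eq:weighted} are then computed from the current population. Setting $L_t=1$ in the case of uniform sampling, we have $\E[g_t\mid\cF_{t-1}]=L_t\mu(t)$ under either sampling scheme.

\begin{proposition}\label{prop:shift}
The betting test has level $\alpha$ for the null that $\mu(t)=0$ for all $t$. Suppose instead that there are constants $s\in\{-1,1\}$, $n\geq1$, and $\Delta_{\inf},L_{\inf}>0$ such that, almost surely, $s\mu(t)\geq0$ for $t<n$, $s\mu(t)\geq\Delta_{\inf}$ for $t\geq n$, and $L_t\geq L_{\inf}$ for all $t$. Then $\tau<\infty$ almost surely and, with $\kappa=\Delta_{\inf}L_{\inf}$,
\[
\E[\tau]\leq2n+\frac9{\kappa^2}\log\bigg(\frac{150}{\kappa^2\alpha}\bigg).
\]
\end{proposition}

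This is the rate of \cite[Proposition~3]{chugg}, and we prove it in Appendix~\ref{app:shift}. The requirement that the gap keep one sign is implicit in the proof given in~\cite{chugg}. Appendix~\ref{app:statements} shows that it cannot be dropped.

\section{Summary}

The guarantees for auditing by betting follow from two facts about a single round. If the model is fair, the wealth keeps its conditional mean. If it is unfair, the potential~\eqref{eq:potential} falls at a fixed expected rate. Since the potential has no explicit dependence on time, the bound on the stopping time can be read off from its initial value.

\textbf{Limitations.}
The proof uses the form of the ONS update, whereas arguments based on regret apply to any strategy with a regret bound. We have not optimized the constants. We also retain the $\log(1/\Delta^2)$ term of~\cite{chugg}, which suitable mixture strategies reduce to an iterated logarithm~\cite{orabona}.

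\newpage
\appendix

\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Level-$\alpha$ sequential test.}
The bets are predictable and lie in $[-\frac12,\frac12]$, so under the null $(\cK_t)$ is a positive martingale with mean one. Let $\nu=\tau\wedge T$. Either way of rejecting requires $\nu<\infty$ and $U\leq\alpha\cK_\nu$. By the independence of $U$ and Fatou's lemma,
\[
P(\text{reject})\leq\alpha\,\E[\cK_\nu\ind\{\nu<\infty\}]\leq\alpha\liminf_{N\to\infty}\E[\cK_{\nu\wedge N}]=\alpha .
\]

\paragraph{One round of betting.}
For $x>-1$ we have $x-\log(1+x)=x^2\int_0^1\frac{r}{1+rx}\dd r$. The integral decreases in $x$, equals $1/(2c)$ at $x=2$, and is at most $\int_0^12r\dd r=1$ for $x\geq-\frac12$. This gives the two standard bounds
\begin{equation}\label{eq:log}
\log(1+x)\leq x-\frac{x^2}{2c}\quad(-1<x\leq2),\qquad
\log(1+x)\geq x-x^2\quad(x\geq-\tfrac12).
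\end{equation}

We follow the three terms of~\eqref{eq:potential} through round $t$. The first changes by $-\log(1+\lambda_tg_t)$.

For the second, put $x=(u-\lambda_t)z_t$, so that $1+x=(1+ug_t)/(1+\lambda_tg_t)\in[\frac13,3]$. Clipping cannot increase the distance to $u$. Expanding the square, and then using $A_t=A_{t-1}+z_t^2$ and~\eqref{eq:log}, we get
\begin{equation}\label{eq:D}
\begin{aligned}
D_t\leq\frac{A_t}{2c}\Big(u-\lambda_t-\frac{cz_t}{A_t}\Big)^2
&=D_{t-1}+\frac{x^2}{2c}-x+\frac{cz_t^2}{2A_t}\\
&\leq D_{t-1}+\log(1+\lambda_tg_t)-\log(1+ug_t)+\frac{cz_t^2}{2A_t}.
\end{aligned}
\end{equation}

For the third, since $B=2c/u^2$ and $|z_t|\leq2|g_t|$,
\[
R_t-R_{t-1}=\frac c2\int_{A_{t-1}}^{A_t}\Big(\frac1{a+B}-\frac1a\Big)\dd a
\leq\frac{cz_t^2}{2B}-\frac{cz_t^2}{2A_t}
\leq u^2g_t^2-\frac{cz_t^2}{2A_t}.
\]

When we add the three changes, both $\log(1+\lambda_tg_t)$ and $cz_t^2/(2A_t)$ cancel. By~\eqref{eq:log} again,
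\begin{equation}\label{eq:step}
W_t-W_{t-1}\leq u^2g_t^2-\log(1+ug_t)\leq2u^2g_t^2-ug_t .
\end{equation}

\paragraph{Expected stopping time.}
For $1\leq t\leq\tau$ we have $\cK_t\leq\frac32\cK_{t-1}<2/\alpha$, so all three terms of $W_t$ are nonnegative. Summing~\eqref{eq:step} therefore gives $\sum_{t\leq\tau\wedge N}(ug_t-2u^2g_t^2)\leq W_0$ for every integer $N\geq1$. The summands are bounded and $\{t\leq\tau\}\in\cF_{t-1}$, so
\begin{equation}\label{eq:budget}
\E\bigg[\sum_{t=1}^{\tau\wedge N}\E\big[ug_t-2u^2g_t^2\bigm|\cF_{t-1}\big]\bigg]\leq W_0 .
\end{equation}
Take $u=\mu/4$. Each summand is then at least $\Delta^2/4-\Delta^2/8=\Delta^2/8$, and monotone convergence yields $\E[\tau]\leq8W_0/\Delta^2$. Finally, using $|u|=\Delta/4\leq\frac14$ and $2<c<\frac94$,
\begin{equation}\label{eq:initial}
\begin{aligned}
W_0&=\log\frac2\alpha+\frac{\Delta^2}{32c}+\frac c2\log\Big(1+\frac{32c}{\Delta^2}\Big)\\
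&\leq\log\frac2\alpha+\frac1{64}+\frac98\log\frac{73}{\Delta^2}
\leq\frac98\log\frac{150}{\Delta^2\alpha}.
\end{aligned}
\end{equation}
This proves~\eqref{eq:main}.

\paragraph{Asymptotic power.}
Under the alternative $\tau$ has finite mean, so it is finite almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:policies}}\label{app:policies}

Inequality~\eqref{eq:budget} holds for any adapted sequence $(g_t)$ in $[-1,1]$. The proof of the level needs, in addition, only that the conditional means vanish.

Write $g_t=h_t^0-h_t^1$, where $h_t^b=L_t\hY_t^b\omega_t^b(X_t^b)$. By the definition of $L_t$, we have $h_t^b\in[0,\frac12]$ almost surely. Hence $|g_t|\leq1$ and $g_t^2\leq(h_t^0)^2+(h_t^1)^2\leq(h_t^0+h_t^1)/2$. Moreover, $\E[h_t^b\mid\cF_{t-1}]=L_t\int\varphi\,\omega_t^b\,\pi_t^b=L_t\mu_b$. It follows that
\[
\E[g_t\mid\cF_{t-1}]=L_t\mu,\qquad \E[g_t^2\mid\cF_{t-1}]\leq L_t .
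\]
The first relation gives the level. With $u=\mu/4$, the $t$-th summand in~\eqref{eq:budget} is at least $L_t\Delta^2/8$. Letting $N\to\infty$ and applying~\eqref{eq:initial} gives the stated bound on $\E[\sum_{t\leq\tau}L_t]$.

In particular $\sum_{t\leq\tau}L_t$ is finite almost surely, which forces $\tau<\infty$ if $\sum_tL_t=\infty$. The last claim follows from $\sum_{t\leq\tau}L_t\geq L_{\inf}\tau$. \qed

\subsection{Proof of Proposition~\ref{prop:shift}}\label{app:shift}

Under the null the conditional means of $g_t$ vanish, which gives the level. Under the stated alternative $0<\kappa\leq1$, and we take $u=s\kappa/4$. The $t$-th summand in~\eqref{eq:budget} is at least $-\kappa^2/8$ for $t<n$ and at least $\kappa^2/8$ for $t\geq n$. Therefore
\[
\frac{\kappa^2}{8}\big(\E[\tau\wedge N]-2n\big)\leq W_0 .
\]
Let $N\to\infty$ and apply~\eqref{eq:initial} with $\kappa$ in place of $\Delta$. \qed

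\section{Remarks on the original statements}\label{app:statements}

Our formulation departs from the printed text of~\cite{chugg} in three places. The examples below explain why. None of them is used in the proofs above.

\paragraph{Signs in the update.}
As printed in~\cite{chugg}, the update is $\lambda_{t+1}=\clip(cz_t/A_t-\lambda_t)$ with $z_t=g_t/(1-\lambda_tg_t)$, while the payoff is $1+\lambda_tg_t$. Run this on $g_t\equiv1$. Then $z_t\in[\frac23,2]$ and $A_t\geq4t/9$. The argument of $\clip$ exceeds $-\frac12$, so clipping can only lower it, and $\lambda_t+\lambda_{t+1}\leq9c/(2t)$. Pairing consecutive rounds gives $\log\cK_t\leq\sum_{i\leq t}\lambda_i\leq C(1+\log t)$ for an absolute constant $C$. The stopping time would thus grow at least like a power of $1/\alpha$, even though $\Delta=1$. The intended update is the standard one in~\eqref{eq:ons}, which is also the form given in \cite[Section~1.2]{wsj}.

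\paragraph{Power under degenerating policies.}
Power one in Proposition~\ref{prop:policies} needs some condition on $(L_t)$. Suppose the $L_t$ are deterministic. Since $\E[|g_t|\mid\cF_{t-1}]\leq2L_t$, the product $\prod_{t\geq1}(1+|g_t|/2)$ has mean at most $\exp(\sum_tL_t)$. This product dominates $\sup_t\cK_t$, so Markov's inequality gives $P(\tau<\infty)\leq\alpha\exp(\sum_tL_t)$. The right side is less than one when $\sum_tL_t<\log(1/\alpha)$.

\paragraph{A gap that changes sign.}
Let $g_t=1$ for odd $t$ and $g_t=-1$ for even $t$, so that $|\mu(t)|=1$ throughout. By~\eqref{eq:ons} we have $\lambda_{2k}\geq\lambda_{2k-1}$. Rounds $2k-1$ and $2k$ together therefore multiply the wealth by
\[
(1+\lambda_{2k-1})(1-\lambda_{2k})\leq1-\lambda_{2k-1}^2\leq1 .
\]
Hence $\cK_t\leq\frac32$ for all $t$, and $\tau=\infty$ whenever $\alpha<\frac23$. A lower bound on $|\mu(t)|$ alone does not suffice in Proposition~\ref{prop:shift}.

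\end{document}
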